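# Optimal Sampling Ellipsoids and Exact Minimax Constants for Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading term of the minimax regret, including its constant, for adversarial bandit convex optimization with announced curvature. Suppose that the Hessian of the $t$-th loss lies between matrices $Q_t$ and $H_t$, and that the feedback has root-mean-square size $C$. For bounded sequences whose cumulative curvature grows linearly, the value of the game is asymptotically $C\sum_t\sum_j\lambda_j(Q_{0:t}^{-1}H_t)^{1/2}$. We prove this for quadratic losses in every dimension and for general smooth losses in high dimension. The matrices need not commute, and an anytime algorithm attains the value by sampling from a matrix geometric mean. For condition number $\kappa$ in dimension $n$, the value is $(2+o(1))Cn\sqrt{\kappa T}$. We also solve the bandit square-loss game on the ball. Its constant is $2$ against adaptive adversaries, $\pi/2$ against oblivious ones, and $\sqrt{8/3}$ against oblivious ones when the horizon is unknown.

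## 1 INTRODUCTION

In bandit convex optimization (BCO), a learner sees one value of each loss and must perturb its actions to learn anything more. Curvature therefore has two effects: it pins down the best action, and it makes perturbations costly.

Mohri and Yang (2016) studied learners that are told a strong convexity matrix and a smoothness bound at every round, and that reshape their sampling ellipsoid accordingly. We ask what such a sequence of matrices is worth exactly, and which ellipsoid achieves that value.

The setting is as follows. The learner acts in $\mathcal K$ and competes with the points of $\mathcal U$. Both sets are compact and convex. With $\mathcal B^n$ the Euclidean unit ball, we assume

$$r\mathcal B^n\subset\mathcal U,\qquad \mathcal U+r\mathcal B^n\subset\mathcal K\subset\mathcal B^n .$$

The margin between $\mathcal U$ and $\mathcal K$ plays the role of an interior-optimum assumption. It is dropped in Section 7.

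A *schedule* is a fixed sequence of matrices $0\preceq Q_t\preceq H_t$. At round $t$, the adversary uses past actions and feedback to choose a $Q_t$-strongly convex, $H_t$-smooth loss $f_t$, together with a feedback distribution for each action. The learner plays $y_t\in\mathcal K$ and observes $Y_t$. Given the past and any $y_t$, we require

$$\mathbb E[Y_t]=f_t(y_t),\qquad \mathbb E\big[(Y_t-b_t(y_t))^2\big]\le C^2. \tag{1}$$

The feedback is *raw* if $b_t=0$. This includes exact values with $|f_t|\le C$, as in Mohri and Yang (2016). It is *centered* if $b_t(y)=\frac12y^\top Q_ty$, so that $C$ measures only the part of the loss that was not announced. As in their theorems, performance is measured by the pseudo-regret

$$\mathrm{Reg}_T=\max_{x\in\mathcal U}\sum_{t=1}^T\mathbb E[f_t(y_t)-f_t(x)].$$

We write $V_T$ for its minimax value when the learner knows $T$ and the whole schedule.

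With full information, exact values are classical. Takimoto and Warmuth (2000) solved the square-loss game on the ball, and Abernethy et al. (2008) solved the game with announced scalar strong convexity. With bandit feedback, the known results give rates. For smooth and strongly convex losses, Agarwal et al. (2010), Hazan and Levy (2014) and Ito (2020) proved $\tilde{\mathcal O}(\sqrt T)$ upper bounds, and Shamir (2013) proved an $\Omega(n\sqrt T)$ lower bound. Luo et al. (2022) treated varying scalar curvature. For general convex losses, the rate lies between $n^{4/3}\sqrt T$ (Rajaraman and Han, 2026) and $\tilde{\mathcal O}(n^{3/2}\sqrt T)$ (Bakhtiari et al., 2026; He and Zhang, 2026; mt0-svg, 2026). The last of these works also gives a nearly matching high-probability lower bound.

The closest sharp result is due to Yu et al. (2023), who found tight Hessian-dependent constants for the final optimization error on one fixed quadratic. To our knowledge, the literature contains no exact leading constant for adversarial BCO. We obtain one for a large class of matrix schedules. The main step is a lower bound that loses no constant factor.

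Section 2 fixes notation and Section 3 explains the method. Section 4 gives the algorithm, and Sections 5 and 6 give matching lower bounds. Section 7 treats oblivious adversaries, and Section 8 draws consequences.

## 2 NOTATION

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_A^2=x^\top Ax$, and $\lambda_j(A)$ for the eigenvalues of $A$. We abbreviate $Q_{s:t}=Q_s+\dots+Q_t$. A function $f:\mathbb R^n\to\mathbb R$ is $Q$-strongly convex if $f-\frac12\|\cdot\|_Q^2$ is convex, and $H$-smooth if $\frac12\|\cdot\|_H^2-f$ is convex.

Fix $Q_0\succ0$ and define

$$A_t=Q_{0:t},\qquad N_t=\big(A_t^{-1/2}H_tA_t^{-1/2}\big)^{1/2},\qquad S_t=A_t^{1/2}N_tA_t^{1/2}.$$

The matrix $S_t$ is the geometric mean of $A_t$ and $H_t$, and satisfies $S_tA_t^{-1}S_t=H_t$. Our central quantity is

$$\Phi_T=\sum_{t=1}^T\phi_t,\qquad \phi_t=\operatorname{tr}N_t=\operatorname{tr}(A_t^{-1}S_t)=\sum_{j=1}^n\sqrt{\lambda_j(Q_{0:t}^{-1}H_t)}.$$

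**Definition 1** (Regular schedule). *Let $0<\alpha\le\beta$ and $\kappa=\beta/\alpha$. A schedule is $(\alpha,\beta)$-regular if, with $Q_0=\beta I$, we have $H_t\preceq\beta I$ and $A_t\succeq\alpha tI$ for all $1\le t\le T$.*

Individual matrices may be singular. For a regular schedule,

$$\|N_t\|\le\sqrt{\kappa/t},\qquad H_t\preceq\sqrt{\kappa/t}\,S_t,\qquad \|S_t\|^2\le\beta^2(T+1),\qquad \Phi_t\le2n\sqrt{\kappa t}. \tag{2}$$

The second bound follows from $N_t^2\preceq\|N_t\|N_t$, and the third from $H_t\succeq S_t^2/\|A_t\|$. We also have

$$\phi_t\ge\sqrt{t/\kappa}\,\operatorname{tr}N_t^2\ge\frac{\operatorname{tr}Q_t}{2\beta\sqrt{\kappa T}},\qquad \operatorname{tr}Q_{1:T}\ge n(\alpha T-\beta).$$

Thus $\Phi_T=\Theta(n\sqrt T)$ when $\kappa$ is bounded.

## 3 OVERVIEW OF THE METHOD

A perturbation with covariance $\Sigma$ costs the learner at most $\frac12\operatorname{tr}(H_t\Sigma)$. The variance of the resulting gradient estimate costs a further $\frac{C^2}2\operatorname{tr}(A_t^{-1}\Sigma^{-1})$. The infimum of the sum is $C\phi_t$, reached at $\Sigma^{-1}=S_t/C$ when $S_t$ is invertible. A similar optimization underlies AdaGrad (Duchi et al., 2010).

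To show that no learner does better, we let the comparator be the endpoint of a Gaussian random walk. The adversary centers each loss at the posterior mean of the walk and tilts it toward the walk's true position. A learner that explores little pays for its uncertainty through the tilt. A learner that explores more pays for information that the walk keeps erasing. The two costs combine through the inequality $X+\frac12X^{-2}\succeq\frac32I$, which holds for every $X\succ0$.

Random-walk priors have been used in bandit lower bounds before, for example by Dekel et al. (2014). Acting on the gap between a secret and its public estimate is the strategy of the informed trader in Kyle (1985).

### 3.1 BACKGROUND ON GAUSSIAN FILTERING

Suppose that $w\sim\mathcal N(m,P)$ given the past, and that the vector $a$ is determined by the past. We observe $Z=\sigma\xi-a^\top(w-m)$, where $\xi$ is a fresh standard Gaussian. The posterior of $w$ is then $\mathcal N(m^+,P^+)$, with

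$$(P^+)^{-1}=P^{-1}+aa^\top/\sigma^2,\qquad m^+=m-ZP^+a/\sigma^2. \tag{3}$$

The next lemma bounds the precision that is lost when $w$ takes an independent step. The proofs of the lemmas are in Appendix A.

**Lemma 1.** *If $P^+\succ0$, $\Gamma\succeq0$ and $J=(P^++\Gamma)^{-1}$, then $(P^+)^{-1}\succeq J+J\Gamma J$.*

## 4 GEOMETRIC-MEAN SAMPLING

Algorithm 1 uses a matrix form of the update of Bartlett et al. (2007). It needs neither the horizon nor the future of the schedule.

**Algorithm 1** GeoBCO

**Input:** $Q_0\succ0$, $C$, $r$. **Initialize:** $x_1=0$.

For $t=1,2,\dots$:

1. Receive $Q_t,H_t$ and set $\Sigma_t=(S_t/C+nI/r^2)^{-1}$.
2. Draw $u_t$ uniformly from the unit sphere, and play $y_t=x_t+(n\Sigma_t)^{1/2}u_t$.
3. Set $\widehat g_t=(Y_t-b_t(y_t))\Sigma_t^{-1}(y_t-x_t)+\nabla b_t(x_t)$.
4. Set $x_{t+1}=\operatorname{argmin}_{x\in\mathcal U}\ \widehat g_t^\top x+\frac12\|x-x_t\|_{A_t}^2$.

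The actions lie in $\mathcal K$ because $n\Sigma_t\preceq r^2I$.

### 4.1 TECHNICAL LEMMAS

Let $\Sigma\succ0$ and $B=(n\Sigma)^{1/2}$. Let $u$ be uniform on the unit sphere, and let $\widehat f(x)$ be the average of $f$ over $x+B\mathcal B^n$.

**Lemma 2** (Flaxman et al., 2005; Saha and Tewari, 2011). *For continuously differentiable $f$, we have $\mathbb E[f(x+Bu)\Sigma^{-1}Bu]=\nabla\widehat f(x)$.*

The usual analysis pays for smoothing twice, at the action and at the comparator. The two errors in fact share one budget.

**Lemma 3.** *If $f$ is $H$-smooth, then for all $x,x'$,*

$$\mathbb E[f(x+Bu)]-\widehat f(x)+\widehat f(x')-f(x')\le\tfrac12\operatorname{tr}(H\Sigma).$$

**Theorem 1** (GeoBCO). *For every schedule, every $T$, and either kind of feedback,*

$$\mathrm{Reg}_T\le C\Phi_T+\frac{\|Q_0\|}2+\sum_{t=1}^T\Big(\frac{5nC^2}{r^2}+\|H_t\|^2\Big)\operatorname{tr}A_t^{-1}.$$

*For regular schedules with $\beta,C,r$ fixed, this is $C\Phi_T+\mathcal O(n^2\kappa\log T)$.*

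*Proof.* Since $b_t$ is quadratic, Lemma 2 shows that $\widehat g_t$ has conditional mean $\nabla\widehat f_t(x_t)$. The update projects $x_t-A_t^{-1}\widehat g_t$ onto $\mathcal U$ in the $A_t$-norm. Hence, for $x\in\mathcal U$,

$$\widehat g_t^\top(x_t-x)\le\tfrac12\|x_t-x\|_{A_t}^2-\tfrac12\|x_{t+1}-x\|_{A_t}^2+\tfrac12\|\widehat g_t\|_{A_t^{-1}}^2.$$

Averaging preserves $Q_t$-strong convexity, so

$$\widehat f_t(x_t)-\widehat f_t(x)\le\nabla\widehat f_t(x_t)^\top(x_t-x)-\tfrac12\|x_t-x\|_{Q_t}^2.$$

Take expectations and sum. The distances telescope because $A_t-Q_t=A_{t-1}$. Together with Lemma 3, this gives

$$\mathrm{Reg}_T\le\tfrac12\|Q_0\|+\tfrac12\sum_t\Big(\operatorname{tr}(H_t\Sigma_t)+\mathbb E\|\widehat g_t\|_{A_t^{-1}}^2\Big). \tag{4}$$

Since $S_t\Sigma_tS_t\preceq CS_t$, we have $\operatorname{tr}(H_t\Sigma_t)=\operatorname{tr}(A_t^{-1}S_t\Sigma_tS_t)\le C\phi_t$.

By (1), the conditional covariance of $\widehat g_t$ is at most $C^2\Sigma_t^{-1}$. To bound its mean, note that $f_t-b_t$ is convex and at most $C$ in absolute value on $r\mathcal B^n$. Therefore $\|\nabla f_t(0)\|\le2C/r$, and $\|\nabla f_t\|\le2C/r+\|H_t\|$ on $\mathcal K$. It follows that

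$$\mathbb E\|\widehat g_t\|_{A_t^{-1}}^2\le C\phi_t+\Big(\frac{nC^2}{r^2}+\Big(\frac{2C}r+\|H_t\|\Big)^2\Big)\operatorname{tr}A_t^{-1}.$$

Substituting both bounds into (4) proves the theorem. □

## 5 THE EXACT VALUE FOR QUADRATIC LOSSES

We first analyze a Gaussian experiment and then turn it into an adversary. Fix a regular schedule, a function $\chi:\mathbb R^n\to[0,1]$, a noise level $\sigma>0$, an integer $1\le t_0<T$, and a number $0<p\le\sigma\sqrt{t_0/\kappa}$. Put

$$\Gamma_t=\sigma A_t^{-1}S_tA_t^{-1},\qquad G_t=\frac\sigma pS_t.$$

Draw $w_{t_0}\sim\mathcal N(0,pA_{t_0}^{-1})$ and independent increments $w_t-w_{t-1}\sim\mathcal N(0,\Gamma_t)$ for $t>t_0$. The comparator is $x^*=w_T$.

For $t>t_0$, let $m_t$ and $P_t$ be the mean and covariance of $w_t$ given the earlier observations and the learner's random seed. The learner chooses $y_t\in\mathcal K$ and sees

$$Z_t=\sigma\xi_t-\chi(v_t)g_t^\top v_t,\qquad\text{where }\ v_t=y_t-m_t,\quad g_t=G_t(w_t-m_t).$$

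All posteriors are Gaussian and follow (3) with $a=\chi(v_t)G_tv_t$. We have $P_t=P_{t-1}^++\Gamma_t$, starting from $P_{t_0}^+=pA_{t_0}^{-1}$. Write $J_t$ and $J_t^+$ for the inverses of $P_t$ and $P_t^+$. The regret of the experiment is

$$\Delta=\sum_{t>t_0}\Big[\tfrac12\|v_t\|_{H_t}^2-\chi(v_t)g_t^\top v_t+g_t^\top(x^*-m_t)-\tfrac12\|x^*-m_t\|_{Q_t}^2\Big]-\tfrac12\|x^*\|_{Q_{1:t_0}}^2.$$

### 5.1 TECHNICAL LEMMAS

**Lemma 4.** *Let $T\ge3$ and $\omega=(3\sigma/\alpha)\sqrt{\kappa/t_0}$. Given the past, $x^*-m_t$ is a centered Gaussian with covariance at most $\omega I$. Suppose that*

$$50\,n\omega\big(1+\max_t\|G_t\|^2\big)\log T\le\delta^2\le1. \tag{5}$$

*Then, with probability at least $1-2T^{-2}$, all the vectors $m_t$, $g_t$ and $x^*$ have norm at most $\delta$. Moreover, $\mathbb E\Delta^2=\mathcal O((1+\beta)^2T^2)$.*

The following inequality is the core of both adaptive lower bounds.

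**Proposition 1.** *For every learner,*

$$\mathbb E\Delta\ge\sigma\sum_{t>t_0}\phi_t-pn(1+\kappa\log T).$$

*Proof.* All sums run over $t_0<t\le T$. Given the past, $g_t$ is centered and $v_t$ is fixed, so the second term of $\Delta$ has mean zero. Future increments are independent of everything so far. Hence the third term has mean $\mathbb E\operatorname{tr}(G_tP_t)$, and $x^*-m_t$ has conditional covariance $P_t+\Gamma_{t+1:T}$.

In the negative quadratic terms, each $\Gamma_t$ contributes

$$\tfrac12\operatorname{tr}(Q_{1:t-1}\Gamma_t)\le\tfrac12\operatorname{tr}(A_t\Gamma_t)=\tfrac12\sigma\phi_t.$$

The initial covariance contributes at most $pn/2$ to the last term of $\Delta$. By (2), we also have $\frac12Q_t\preceq\eta_tG_t$, where $\eta_t=\frac p{2\sigma}\sqrt{\kappa/t}\le\frac12$. Therefore

$$\mathbb E\Delta\ge\mathbb E\sum_t\Big[\tfrac12\|v_t\|_{H_t}^2+(1-\eta_t)\operatorname{tr}(G_tP_t)-\tfrac12\sigma\phi_t\Big]-\frac{pn}2. \tag{6}$$

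We now bound the cost of exploration on every sample path. By (3) and $S_tA_t^{-1}S_t=H_t$,

$$\|v_t\|_{H_t}^2\ge p^2\operatorname{tr}\big(A_t^{-1}(J_t^+-J_t)\big).$$

Lemma 1 gives $J_t\preceq J_{t-1}^+-J_t\Gamma_tJ_t$. Since $A_t^{-1}\preceq A_{t-1}^{-1}$, we get

$$p^{-2}\|v_t\|_{H_t}^2\ge\operatorname{tr}(A_t^{-1}J_t^+)-\operatorname{tr}(A_{t-1}^{-1}J_{t-1}^+)+\operatorname{tr}(A_t^{-1}J_t\Gamma_tJ_t).$$

The first two terms telescope to at least $-n/p$.

Set $X_t=A_t^{1/2}P_tA_t^{1/2}/p$. Direct substitution gives

$$\operatorname{tr}(G_tP_t)=\sigma\operatorname{tr}(N_tX_t),\qquad p^2\operatorname{tr}(A_t^{-1}J_t\Gamma_tJ_t)=\sigma\operatorname{tr}(N_tX_t^{-2}).$$

So (6) yields

$$\mathbb E\Delta\ge\sigma\,\mathbb E\sum_t\Big[(1-\eta_t)\operatorname{tr}\big(N_t(X_t+\tfrac12X_t^{-2})\big)-\tfrac12\phi_t\Big]-pn.$$

Since $x+\frac12x^{-2}\ge\frac32$ for $x>0$ and $N_t\succeq0$, the trace is at least $\frac32\phi_t$. Finally, (2) gives $\frac32\sigma\sum_t\eta_t\phi_t\le\frac34pn\kappa\log T$. □

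**Theorem 2** (Quadratic losses). *Fix $n,\alpha,\beta,C,r$. With centered feedback, uniformly over $(\alpha,\beta)$-regular schedules with $H_t=Q_t$,*

$$C\Phi_T-\mathcal O(T^{3/8}\log T)\le V_T\le C\Phi_T+\mathcal O(\log T).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, take $\chi\equiv1$ and

$$t_0=\lceil T^{3/4}\rceil,\qquad \delta^2=cT^{-1/8}\log T,\qquad \sigma^2=C^2-4(\beta+1)^2\delta^2,\qquad p=\sigma\sqrt{t_0/\kappa}.$$

Then $\omega=\mathcal O(T^{-3/8})$ and $\|G_t\|^2=\mathcal O(T^{1/4})$. Hence (5) holds for a large constant $c$ and all large $T$.

*The adversary.* It draws the whole path $w$ before play begins. Its *default* loss is $\frac12\|x\|_{Q_t}^2$, reported exactly. It uses the default for $t\le t_0$, and from the first round in which $\|m_t\|$ or $\|g_t\|$ exceeds $\delta$. In all other rounds it uses

$$f_t(x)=\tfrac12\|x-m_t\|_{Q_t}^2-g_t^\top(x-m_t),\qquad Y_t=f_t(y_t)+\sigma\xi_t.$$

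It recovers $Z_t=Y_t-\frac12\|v_t\|_{Q_t}^2$ from the history and updates $m_t$ by (3). Condition (1) holds because $|f_t-b_t|\le2(\beta+1)\delta$ on $\mathcal K$.

*Its regret.* For each fixed $w$, this is a legal adversary and $x^*$ is a fixed point. The learner's worst-case regret is therefore at least $\mathbb E\sum_t[f_t(y_t)-f_t(x^*)]$, where the expectation includes $w$. Here we replace $x^*$ by $0$ if it lies outside $\mathcal U$.

Run the game and the experiment with the same randomness. On the event of Lemma 4 they coincide, $x^*$ lies in $\mathcal U$, and the sum is at least $\Delta$. The complement has probability $\mathcal O(T^{-2})$. The sum is always $\mathcal O(T)$ in absolute value and $\mathbb E\Delta^2=\mathcal O(T^2)$, so by Cauchy–Schwarz the complement changes either expectation by $\mathcal O(1)$.

The regret is thus at least $\mathbb E\Delta-\mathcal O(1)$. Now apply Proposition 1. Each of $(C-\sigma)\Phi_T$, $\Phi_{t_0}$ and $p\log T$ is $\mathcal O(T^{3/8}\log T)$. □

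## 6 THE EXACT VALUE FOR SMOOTH LOSSES

When $H_t\ne Q_t$, the experiment charges the learner curvature $H_t$ but charges the comparator only $Q_t$. In high dimension, one convex function can nearly do both, by being shallow in a cone that the learner does not find. The idea of hiding a low point under a quadratic comes from Bakhtiari et al. (2025). We need a smooth version that keeps almost all of the curvature.

**Lemma 5.** *Let $d\in\mathbb R^n$ and $\tau,\epsilon>0$. There is a convex, $I$-smooth function $\Psi$ with*

$$\Psi(d)\le\frac{\tau^2}{2\epsilon},\qquad 0\le\Psi(x)\le\frac{\|x\|^2}{2(1+\epsilon)}\quad\text{for all }x.$$

*The last inequality is an equality whenever $d^\top x\le\tau\|x\|$.*

**Theorem 3** (Smooth losses). *Fix $C,r,\theta>0$ and $\beta<2C$. Consider a sequence of games with raw feedback and $(\alpha,\beta)$-regular schedules satisfying $H_t-Q_t\succeq\theta I$. The parameter $\alpha$ may vary along the sequence. If $n\to\infty$, $T\ge n^{12}$ and $\kappa\log T=o(n)$, then*

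$$V_T=C\Phi_T+o\big(n\sqrt{\kappa T}\big).$$

*In particular, $V_T=(1+o(1))C\Phi_T$ when $\kappa$ is bounded.*

*Proof.* The upper bound is Theorem 1. For the lower bound, fix $\epsilon>0$, small in terms of $C,r,\theta,\beta$.

*Parameters.* Let $\chi$ be a smooth radial cutoff that equals $1$ on $\epsilon\mathcal B^n$ and vanishes outside $2\epsilon\mathcal B^n$. We can choose it so that the Hessian of $v\mapsto\chi(v)g^\top v$ has norm at most $c_0\|g\|/\epsilon$, for an absolute constant $c_0\ge1$. Set

$$\rho=\epsilon^2\min(\alpha,\theta),\qquad \delta=\frac{\rho\epsilon}{c_0},\qquad D_t=H_t-Q_t-2\rho I,\qquad H_t'=Q_t+\rho I+\frac{D_t}{1+\epsilon}.$$

Then $D_t\succeq0$, $H_t'\succeq Q_t$, and $(1-2\epsilon)H_t\preceq H_t'\preceq H_t$. Run the experiment of Section 5 on the schedule $(Q_t,H_t')$, with

$$\sigma^2=(1-\epsilon)C^2,\qquad t_0=\lceil\epsilon^2T\rceil,\qquad p=\frac{\sigma\sqrt{t_0/\kappa}}{\log T}.$$

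For fixed $\epsilon$, the left side of (5) is $\mathcal O(n\kappa^{5/2}T^{-1/2}\log^3T)$, while $\delta^2=\Theta(\kappa^{-2})$. Eventually $\kappa\le n\le T^{1/12}$, so (5) eventually holds.

*The adversary.* Let $\Psi_t$ be given by Lemma 5 with $d_t=D_t^{1/2}(x^*-m_t)$ and $\tau^2=6\beta\omega\log T$. Use the default loss as in Theorem 2. In the other rounds, writing $v=x-m_t$, use

$$f_t(x)=\tfrac12\|v\|_{Q_t+\rho I}^2+\Psi_t(D_t^{1/2}v)-\chi(v)g_t^\top v.$$

The last term has Hessian norm at most $\rho$, so $f_t$ is $Q_t$-strongly convex and $H_t$-smooth.

If $\|v_t\|\le2\epsilon$, the feedback is $f_t(y_t)+\sigma\xi_t$. In this case $f_t(y_t)^2\le(2\beta\epsilon^2+2\epsilon\delta)^2\le\epsilon C^2$. Otherwise the feedback is exact, and $0\le f_t(y_t)\le\frac\beta2(1+\delta)^2\le C$. So (1) holds in both cases.

*The cone is not found.* In the experiment, feed the learner

$$\tfrac12\|v_t\|_{H_t'}^2+Z_t\mathbf 1\{\|v_t\|\le2\epsilon\}.$$

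These values suffice to compute $m_t$, because (3) ignores $Z_t$ when $\chi(v_t)=0$. The adversary applies the same recursion to the actual feedback.

By Lemma 5, the two kinds of feedback agree as long as $d_t^\top D_t^{1/2}v_t\le\tau\|D_t^{1/2}v_t\|$. In the experiment, $d_t$ is conditionally a centered Gaussian with covariance at most $\beta\omega I$. So this condition fails with probability at most $T^{-3}$ per round. With Lemma 4, the game and the experiment coincide outside an event of probability $\mathcal O(T^{-2})$.

*The regret.* Outside that event, $\chi(x^*-m_t)=1$ and

$$f_t(x^*)\le\tfrac12\|x^*-m_t\|_{Q_t}^2-g_t^\top(x^*-m_t)+\frac\rho2\|x^*-m_t\|^2+\frac{\tau^2}{2\epsilon}.$$

As in Theorem 2, the regret is at least

$$\mathbb E\Delta-T\Big(\frac{\rho n\omega}2+\frac{\tau^2}{2\epsilon}\Big)-\mathcal O(1).$$

Since $T\omega\le3C\sqrt{\kappa T}/(\alpha\epsilon)$, the subtracted term is at most

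$$\Big(\frac{3\epsilon}2+\frac{9\kappa\log T}{\epsilon^2n}\Big)Cn\sqrt{\kappa T}.$$

Replacing $H_t$ by $H_t'$ multiplies $\phi_t$ by at least $\sqrt{1-2\epsilon}$. Proposition 1 and (2) therefore give $\mathbb E\Delta\ge C\Phi_T-\mathcal O(\epsilon n\sqrt{\kappa T})$, with an implied constant independent of $\epsilon$. Let $n\to\infty$ and then $\epsilon\to0$. □

## 7 OBLIVIOUS ADVERSARIES AND UNKNOWN HORIZONS

The adversaries above react to the learner. We now show that the value is smaller when they cannot.

In the *square-loss game*, $\mathcal K=\mathcal U=\mathcal B^n$, the feedback is centered, and

$$f_t(x)=\tfrac12\|x-z_t\|^2+c_t,\qquad z_t\in\mathcal B^n.$$

An *oblivious* adversary fixes all $(z_t,c_t)$ in advance. An *anytime* learner is not given $T$.

**Theorem 4** (Square-loss game). *Fix $n$ and $C$. The smallest achievable value of $\limsup_T\sup_{\mathrm{adversary}}\mathrm{Reg}_T/(Cn\sqrt T)$ is as follows. For a known horizon, $\limsup$ may be replaced by $\liminf$.*

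| Adversary | Known horizon | Anytime |
|---|---|---|
| Oblivious | $\pi/2$ | $\sqrt{8/3}$ |
| Adaptive | $2$ | $2$ |

The learner follows the running average of unbiased estimates of $z_t$. Against an oblivious adversary, noise added at round $t$ does harm only through later actions, and its weight is about $1/t-1/T$. An adaptive adversary can correlate later losses with that noise, which raises the weight to $1/t$. The proof is in Appendix B.

## 8 APPLICATIONS AND COMPARISON WITH PREVIOUS RESULTS

Each corollary follows by evaluating $\Phi_T$.

**Corollary 1** (Constant curvature). *Under the hypotheses of Theorem 3, the minimax regret for $\alpha$-strongly convex, $\beta$-smooth losses is $(2+o(1))\,Cn\sqrt{\kappa T}$.*

This is the loss class of Hazan and Levy (2014) and Ito (2020). The corollary gives the dependence on $n$, $\kappa$ and $T$ together with the constant, and there is no logarithmic factor. For sub-Gaussian noise, the restriction on $\kappa$ is necessary up to logarithms, since Bakhtiari et al. (2026) achieve $\tilde{\mathcal O}(n^{3/2}\sqrt T)$ for every $\kappa$.

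**Corollary 2** (Rank-one curvature). *Under the hypotheses of Theorem 2, if $Q_t=a_ta_t^\top$, then $V_T=(1+o(1))\,C\sum_t\|a_t\|_{A_t^{-1}}$.*

This sum of confidence widths is familiar from upper bounds for linear bandits. Here it is the asymptotic value of the game for each regular design sequence.

**Corollary 3** (Curvature profiles). *Fix $n$ and a continuous positive function $q$ on $[0,1]$. With centered feedback and $Q_t=H_t=q(t/T)I$,*

$$V_T=(1+o(1))\,Cn\sqrt T\int_0^1\Big(\frac{q(s)}{\int_0^sq}\Big)^{1/2}ds.$$

Rescaling $q$ changes nothing, and for $q(s)=e^{as}$ with $a>0$ the integral exceeds $\sqrt a$. More curvature is therefore not always easier data: adding it late can increase the minimax regret by any constant factor.

We can also compare ellipsoids. Once the accumulated curvature dominates the barrier's Hessian, the sampling covariance of Mohri and Yang (2016) is approximately a multiple of $A_t^{-1}$. In the trade-off of Section 3, the best such multiple costs $C\sqrt{n\operatorname{tr}(A_t^{-1}H_t)}$. This equals $C\phi_t$ only when $H_t$ is proportional to $A_t$, and it can be $\sqrt n$ times larger. For scalar smoothness, the optimal covariance has the shape $A_t^{-1/2}$.

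Finally, GeoBCO matches lower bounds that hold for learners who know the horizon and the whole schedule. Against adaptive adversaries, that knowledge has no first-order value. Against oblivious adversaries in the square-loss game, not knowing the horizon costs exactly a factor $2\sqrt{8/3}/\pi\approx1.04$. Harvey et al. (2020) found the analogous anytime constant for two experts with full information.

## 9 CONCLUSION

The quantity $C\Phi_T$ is the asymptotic value of BCO with a regular announced schedule, for quadratics in every dimension and for smooth losses in high dimension. Geometric-mean sampling attains it online.

These results concern pseudo-regret under the mean-square bound (1). We have not determined the constant for uniformly bounded exact feedback, for non-quadratic losses in fixed dimension, or for boundary comparators outside the square-loss game.

## References

Abernethy, J., P. L. Bartlett, A. Rakhlin, and A. Tewari (2008). Optimal strategies and minimax lower bounds for online convex games. In *COLT*.

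Agarwal, A., O. Dekel, and L. Xiao (2010). Optimal algorithms for online convex optimization with multi-point bandit feedback. In *COLT*.

Bakhtiari, A., K. Jamieson, T. Lattimore, and L. Ratliff (2026). Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.

Bakhtiari, A., T. Lattimore, and C. Szepesvári (2025). Thompson sampling for bandit convex optimisation. In *COLT*.

Bartlett, P. L., E. Hazan, and A. Rakhlin (2007). Adaptive online gradient descent. In *NIPS*.

Dekel, O., J. Ding, T. Koren, and Y. Peres (2014). Bandits with switching costs: $T^{2/3}$ regret. In *STOC*.

Duchi, J. C., E. Hazan, and Y. Singer (2010). Adaptive subgradient methods for online learning and stochastic optimization. In *COLT*.

Flaxman, A. D., A. T. Kalai, and H. B. McMahan (2005). Online convex optimization in the bandit setting: Gradient descent without a gradient. In *SODA*.

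Harvey, N. J. A., C. Liaw, E. Perkins, and S. Randhawa (2020). Optimal anytime regret with two experts. arXiv:2002.08994.

Hazan, E. and K. Y. Levy (2014). Bandit convex optimization: Towards tight bounds. In *NIPS*.

He, L. and L. Zhang (2026). Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942.

Ito, S. (2020). An optimal algorithm for bandit convex optimization with strongly-convex and smooth loss. In *AISTATS*.

Kyle, A. S. (1985). Continuous auctions and insider trading. *Econometrica 53*.

Luo, H., M. Zhang, and P. Zhao (2022). Adaptive bandit convex optimization with heterogeneous curvature. arXiv:2202.06150.

Mohri, M. and S. Yang (2016). Adaptive algorithms and data-dependent guarantees for bandit convex optimization. In *UAI*.

mt0-svg (2026). Optimal regret for adversarial bandit convex optimisation in polynomial time. Zenodo. Cited as described by He and Zhang (2026).

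Rajaraman, N. and Y. Han (2026). The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652.

Saha, A. and A. Tewari (2011). Improved regret guarantees for online smooth convex optimization with bandit feedback. In *AISTATS*.

Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. In *COLT*.

Takimoto, E. and M. K. Warmuth (2000). The minimax strategy for Gaussian density estimation. In *COLT*.

Yu, Q., Y. Wang, B. Huang, Q. Lei, and J. D. Lee (2023). Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. arXiv:2306.12383.

# APPENDIX

## A TECHNICAL LEMMAS

### A.1 SMOOTHING

*Proof of Lemma 3.* Write $f=\frac12\|\cdot\|_H^2-\psi$ with $\psi$ convex. The left side is linear in $f$, and for the quadratic part it equals $\frac12\operatorname{tr}(H\Sigma)$. It remains to show that it is nonnegative for $\psi$.

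Jensen's inequality gives $\widehat\psi(x')\ge\psi(x')$. The function $s\mapsto\mathbb E\psi(x+sBu)$ is even and convex, so it is nondecreasing on $[0,1]$. Since $\widehat\psi(x)$ is an average of its values there, $\mathbb E\psi(x+Bu)\ge\widehat\psi(x)$. □

### A.2 GAUSSIAN POSTERIORS

*Proof of Lemma 1.* The eigenvalues of $E=J^{1/2}\Gamma J^{1/2}$ lie in $[0,1)$. Hence

$$(P^+)^{-1}=J^{1/2}(I-E)^{-1}J^{1/2}\succeq J^{1/2}(I+E)J^{1/2}=J+J\Gamma J.\qquad\square$$

*Proof of Lemma 4.* By (2), $\|\Gamma_t\|\le\sigma\sqrt\kappa/(\alpha t^{3/2})$. Therefore

$$\|\operatorname{cov}(x^*)\|\le\frac p{\alpha t_0}+\frac{2\sigma}\alpha\sqrt{\frac\kappa{t_0}}\le\omega.$$

Observations only decrease posterior covariances. So $w_t$, and conditionally $w_t-m_t$ and $x^*-m_t$, are centered Gaussians with covariance at most $\omega I$.

The norm of such a vector exceeds $\sqrt\omega(\sqrt n+\sqrt{6\log T})$ with probability at most $T^{-3}$. This threshold is at most $3.5\sqrt{n\omega\log T}$. A union bound over the vectors $w_t$ and $w_t-m_t$, together with (5), gives the tail claim.

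By (5), the fourth moments of $\|m_t\|$, $\|g_t\|$ and $\|x^*\|$ are $\mathcal O(1)$. Since $\|y_t\|\le1$, each round contributes $\mathcal O(1+\beta)$ to the $L^2$ norm of $\Delta$. □

### A.3 A SMOOTH HIDDEN CONE

*Proof of Lemma 5.* Let $\mathcal C=\{\zeta:d^\top\zeta\le\tau\|\zeta\|\}$, and define

$$\psi(z)=\sup_{\zeta\in\mathcal C}\Big(\zeta^\top z-\frac\epsilon2\|\zeta\|^2\Big),\qquad \Psi(x)=\min_z\Big(\psi(z)+\tfrac12\|x-z\|^2\Big).$$

The function $\psi$ is convex, and $0\le\psi(z)\le\|z\|^2/(2\epsilon)$. Its Moreau envelope $\Psi$ is therefore convex and $I$-smooth, with $0\le\Psi(x)\le\|x\|^2/(2(1+\epsilon))$. Moreover,

$$\Psi(d)\le\psi(d)\le\sup_{s\ge0}\Big(\tau s-\frac{\epsilon s^2}2\Big)=\frac{\tau^2}{2\epsilon}.$$

If $x\in\mathcal C$, then $\zeta=x/(1+\epsilon)$ also lies in $\mathcal C$. Bounding $\psi$ below by the corresponding affine function gives

$$\Psi(x)\ge\zeta^\top x-\frac{1+\epsilon}2\|\zeta\|^2=\frac{\|x\|^2}{2(1+\epsilon)}.\qquad\square$$

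## B THE SQUARE-LOSS GAME

We prove Theorem 4. Implied constants may depend on $n$ and $C$.

### B.1 UPPER BOUNDS

Fix variances $0<h_t\le1/n$. Let $\tilde x_t$ be the average of the estimates $\widehat z_1,\dots,\widehat z_{t-1}$ defined below, with $\tilde x_1=0$. Let $x_t$ be its projection onto $(1-nh_t)\mathcal B^n$. Then

$$\|x_t-z_t\|^2\le\|\tilde x_t-z_t\|^2+(nh_t)^2.$$

Indeed, projection changes only the coordinate along $\tilde x_t$. It either moves that coordinate closer to the coordinate of $z_t$, or leaves it within $nh_t$ of it.

With probability $nh_t/(1-\|x_t\|^2)\le1$, choose a coordinate axis uniformly and consider the chord of the ball through $x_t$ in that direction. Play one of its two endpoints, with the probabilities that make the mean $x_t$. Otherwise play $x_t$.

The two distances to the endpoints have product $1-\|x_t\|^2$. So $y_t$ has mean $x_t$ and covariance $h_tI$. Since $f_t-\frac12\|\cdot\|^2$ is affine with gradient $-z_t$, the estimate

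$$\widehat z_t=-\big(Y_t-\tfrac12\|y_t\|^2\big)(y_t-x_t)/h_t$$

has conditional mean $z_t$ and second moment at most $nC^2/h_t$.

For any vectors $a_t$ with running averages $\bar a_t$, where $\bar a_0=0$, induction gives

$$\sum_t\|\bar a_{t-1}-a_t\|^2-\min_x\sum_t\|x-a_t\|^2=\sum_t\frac{\|\bar a_{t-1}-a_t\|^2}t. \tag{7}$$

*Oblivious adversaries.* The $z_t$ are deterministic, so for $t\ge2$,

$$\mathbb E\|\tilde x_t-z_t\|^2\le\|\bar z_{t-1}-z_t\|^2+\frac1{(t-1)^2}\sum_{s<t}\frac{nC^2}{h_s}.$$

Put $W_t=\sum_{s=t}^Ts^{-2}\le t^{-2}+t^{-1}-T^{-1}$, and apply (7) to the $z_t$. Whenever $h_t=\mathcal O(t^{-1/2})$, we obtain

$$\mathrm{Reg}_T\le\frac n2\sum_t\Big(h_t+\frac{C^2W_t}{h_t}\Big)+\mathcal O(\log T). \tag{8}$$

In each choice below we cap $h_t$ at $1/n$, which affects only $\mathcal O(1)$ rounds.

For a known horizon, take $h_t=C\sqrt{W_t}$. Up to $\mathcal O(\log T)$, the bound (8) is at most

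$$Cn\int_0^T\sqrt{1/t-1/T}\,dt=\frac\pi2Cn\sqrt T.$$

For an unknown horizon, take $h_t=C\sqrt{2/(3t)}$. Since $\sum_t\sqrt t\,W_t\le\frac43\sqrt T+\mathcal O(1)$, the bound is $\sqrt{8/3}\,Cn\sqrt T+\mathcal O(\log T)$.

*Adaptive adversaries.* Take $h_t=C/\sqrt t$. For fixed $x$, replacing $z_t$ by $\widehat z_t$ does not change $\mathbb E[\|\tilde x_t-z_t\|^2-\|x-z_t\|^2]$. So we may apply (7) to the $\widehat z_t$.

The martingale average $\tilde x_t-\bar z_{t-1}$ has bounded second moment. Hence $\mathbb E\|\tilde x_t-\widehat z_t\|^2\le nC^2/h_t+\mathcal O(1)$. This gives (8) with $1/t$ in place of $W_t$, and the regret is at most $2Cn\sqrt T+\mathcal O(\log T)$.

### B.2 LOWER BOUNDS

The adaptive lower bound is that of Theorem 2 with $Q_t=I$. Its proof does not use the margin, and its targets $z_t=m_t+g_t$ lie in the ball for large $T$.

We prove the two oblivious bounds together, by averaging over the horizon.

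*The prior.* Fix $\sigma<C$ and a number of blocks $M$. Each block has length $L$, and we let $L\to\infty$. Let $\mu$ be a distribution on $\{1,\dots,M\}$ with $\mu_M>0$. Define

$$\bar\mu_k=\sum_{j\ge k}\mu_j,\qquad \nu_k=\frac{\mu_k}{\bar\mu_k},\qquad \ell_k=1+\frac1{\bar\mu_k}\sum_{j>k}\mu_j\frac{k(j-k)}j.$$

Assume that $\nu_k\ell_k\le1$ for all $k$, and set

$$\gamma_k=\frac{\sigma(1-\nu_k\ell_k)}{2\sqrt L\,\ell_k^{3/2}}.$$

The target in block $k$ is $z^k$, where $z^1\sim\mathcal N(0,\sigma L^{-1/2}I)$ and the increments $z^{k+1}-z^k\sim\mathcal N(0,\gamma_kI)$ are independent. Choose the constant terms of the losses so that, in block $k$,

$$Y_t-\tfrac12\|y_t\|^2=e_k-y_t^\top z^k+\sigma\xi_t,$$

with independent offsets $e_k\sim\mathcal N(0,L^{-1/2})$.

The sampled sequence is legal except with probability smaller than any power of $1/L$. The regret has second moment polynomial in $L$, so this exception contributes $o(1)$. It therefore suffices to bound $R_j$, the expected regret under this prior after $j$ blocks against the average target.

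*One block.* Let $P_k$ and $P_k^+$ be the posterior covariances of $z^k$ before and after block $k$, with inverses $J_k$ and $J_k^+$. Put $P_{k+1}=P_k^++\gamma_kI$, also for $k=M$. Let $m_k^+$ be the posterior mean after the block. Marginalizing the offset gives, for every vector $a$,

$$a^\top(J_k^+-J_k)a=\min_{b\in\mathbb R}\Big\{\sigma^{-2}\sum_{t\in\text{block }k}(a^\top y_t-b)^2+\sqrt L\,b^2\Big\}.$$

Take $b=a^\top m_k^+$ and sum over an orthonormal basis. The last term then has expectation at most $\sqrt L\,\mathbb E\|z^k\|^2=\mathcal O_M(1)$.

Each action in the block is known by the end of the block. Hence $\mathbb E\|y_t-z^k\|^2=\mathbb E\|y_t-m_k^+\|^2+\mathbb E\operatorname{tr}P_k^+$, and

$$\sum_{t\in\text{block }k}\mathbb E\|y_t-z^k\|^2\ge\mathbb E\big[\sigma^2\operatorname{tr}(J_k^+-J_k)+L\operatorname{tr}P_k^+\big]-\mathcal O_M(1). \tag{9}$$

*All blocks.* Over the first $j$ blocks, the comparator's expected total squared distance to the targets is $nL\sum_{k<j}\gamma_kk(j-k)/j$. Its $\mu$-average is $nL\sum_k\bar\mu_k\gamma_k(\ell_k-1)$.

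Multiply (9) by $\bar\mu_k$ and sum over $k$. Use $J_k^+\succeq J_{k+1}+\gamma_kJ_{k+1}^2$ from Lemma 1, together with

$$\sum_k\bar\mu_k(J_{k+1}-J_k)=\sum_k\mu_kJ_{k+1}-J_1.$$

The result is

$$2\sum_j\mu_jR_j\ge\sum_k\bar\mu_k\,\mathbb E\operatorname{tr}F_k(J_{k+1})-n\sigma\sqrt L-\mathcal O_M(1),$$

where

$$F_k(x)=L/x+\sigma^2\gamma_kx^2+\sigma^2\nu_kx-L\gamma_k\ell_k.$$

This function is convex on $(0,\infty)$, and the choice of $\gamma_k$ makes its derivative vanish at $x=\sqrt{L\ell_k}/\sigma$. Evaluating it there gives

$$\sum_j\mu_jR_j\ge\frac{n\sigma\sqrt L}2\Big[\sum_{k=1}^M\big(\bar\mu_k\ell_k^{-1/2}+\mu_k\ell_k^{1/2}\big)-1\Big]-\mathcal O_M(1). \tag{10}$$

*Known horizon.* Put all the mass of $\mu$ on $M$, and take $L=\lfloor T/M\rfloor$. The leftover rounds change the regret by $\mathcal O(M)$. Here $\ell_k=1+k(M-k)/M$, and the condition $\nu_k\ell_k\le1$ holds. As $M\to\infty$, the bracket in (10) is asymptotic to

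$$\sqrt M\int_0^1\frac{ds}{\sqrt{s(1-s)}}=\pi\sqrt M.$$

Letting $T\to\infty$, then $M\to\infty$, and then $\sigma\uparrow C$ gives the constant $\pi/2$.

*Unknown horizon.* Take $\bar\mu_k=k^{-1/2}$ for $k\le M$. For $k<M$ we have $\nu_k\le1/(2k)$ and $\ell_k\le k+1$, while $\nu_M=\ell_M=1$. So the condition holds again.

As $k\to\infty$ and $M/k\to\infty$,

$$\mu_k\sim\tfrac12k^{-3/2},\qquad \frac{\ell_k}k\to\int_1^\infty\tfrac12s^{-3/2}(1-1/s)\,ds=\frac23.$$

In this range, the $k$-th summand in (10) is asymptotic to $\sqrt{8/3}/k$. All summands are nonnegative, so the bracket is at least $(\sqrt{8/3}-o(1))\log M$.

An anytime learner with limiting constant $a$ satisfies

$$\limsup_{L\to\infty}L^{-1/2}\sum_j\mu_jR_j\le aCn\sum_j\mu_j\sqrt j=aCn\big(\tfrac12\log M+\mathcal O(1)\big).$$

Comparing this with (10), and letting $M\to\infty$ and $\sigma\uparrow C$, gives $a\ge\sqrt{8/3}$. □
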